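\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Risk}{\mathrm{Risk}_A}
\newcommand{\One}[1]{\mathds{1}\!\left(#1\right)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Adversarial Risk and Complexity: \\ A Short Proof of the Two-Sided Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data used to train a predictor can also tell how vulnerable it is to adversarial actions. Campi, Car\`e, Crespo, Garatti and Ramponi have shown that, with high confidence, the adversarial risk lies between two distribution-free functions of an observable count, the adversarial complexity. Their proof is a reduction to a general theorem of scenario theory, which in turn rests on duality for an optimization problem over measures. We give a direct proof, with the same bounds and the same generality, that takes little more than a page and invokes no result of scenario theory. Its ingredients are one convexity argument, one conditioning, and one average over sample sizes. The two bounds are obtained together, for Support Vector Regression as well as for general convex learning with relaxed constraints. The non-accumulation assumption enters only in the last line, and only for the lower bound.
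\end{abstract}

\noindent
\textbf{Keywords:} Adversarial Learning, Risk and Complexity, Scenario Approach, Support Vector Regression, Relaxed Optimization.

\section{Introduction}

A model that predicts well on clean data may fail when the data are slightly perturbed, \cite{Szegedy}. A common remedy is to add perturbed examples to the training set, \cite{Madry}, after which one would like to know how much risk remains. Campi, Car\`e, Crespo, Garatti and Ramponi, \cite{CCCGR}, answer this question without test data, extending the non-adversarial theory of \cite{CG21}. They count the training points that can be successfully attacked or that give rise to an active constraint, and show that this count determines a confidence interval for the adversarial risk.

Their proof has two layers. The first turns the learning algorithm into an abstract decision scheme and verifies that the scheme is consistent and non-degenerate. The second is Theorem~2 of Garatti and Campi, \cite{GC22}, whose proof goes through an infinite-dimensional moment problem and its dual. Parts of this theory have recently been revisited. Paccagnan and Tirlea, \cite{PT}, have removed duality from the proof of the one-sided compression bound of \cite{CG23}, and Calafiore, \cite{Cal26}, has isolated the deterministic properties behind exact risk--complexity identities. Certificates for requirements other than those used in the design are developed in \cite{CCG26,Cal27}. We are not aware of an earlier self-contained elementary proof of the two-sided adversarial bound.

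This paper provides one. It is based on two observations:
\begin{itemize}
\item[\bf (i)] the adversarial complexity is the number of training points that fall outside a certain set, and it pays to study the probability of \emph{that same set} in place of the risk. Points in this set can be added or removed without changing the solution, for every sample and not just almost surely. This single fact replaces the first layer;
\item[\bf (ii)] each monomial in the equation that defines the bounds, once integrated, gives the probability of one and the same event at a different sample size. The equation then says that the probability of error is at most $\beta$ times an average of probabilities. This replaces the second layer, for both bounds at once.
\end{itemize}
The bounds themselves are those of \cite{CCCGR,GC22}, and the identity behind (ii) is a version of one used in \cite{CG18,GC22}. Our contribution is the shorter route. Section~\ref{sec:comparison} details what is borrowed and what is dispensed with.

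Section~\ref{sec:svr} states the result for Support Vector Regression (SVR), and Section~\ref{sec:general} states it for general relaxed optimization. Both statements are proved in Section~\ref{sec:proof}. For completeness, Appendix~\ref{app} checks that the definitions taken from \cite{CCCGR} are well posed.

\section{Support Vector Regression under adversarial actions}
\label{sec:svr}

\subsection{The setup}

The training set ${\cal D}=(\delta_1,\ldots,\delta_N)$, $N\geq1$, consists of independent draws $\delta_i=(u_i,y_i)$ from an unknown probability $\prob$ on $\Delta=\R^d\times\R$.

\begin{assumption}\label{ass:density}
For almost every $u$, the conditional law of $y$ given $u$ has a density. \hfill$\star$
\end{assumption}

A parameter $\theta=(w,b,\gamma)$ in $\Theta=\R^d\times\R\times[0,\infty)$ describes the prediction band $\{\delta: f(\theta,\delta)\leq0\}$ and has cost $c(\theta)$, where
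\[
f(\theta,\delta)=|y-w^\top u-b|-\gamma, \qquad c(\theta)=\gamma+\tau\|w\|^2, \qquad \tau>0.
\]
An adversary may move $\delta$ to any point of $A_\delta=\delta+A$, where $A\subseteq\Delta$ is given. Training uses instead the sets $\Ah_\delta=\delta+\Ah$, where $\Ah\subseteq\Delta$ has a finite number $M\geq1$ of points. For a given $\rho>0$, one solves
\begin{align}\label{eq:program}
\min_{\theta\in\Theta,\ \xi_1,\ldots,\xi_N\geq0} &\quad c(\theta)+\rho\sum_{i=1}^N\xi_i\\
\text{subject to:} &\quad f(\theta,\tilde\delta)\leq\xi_i,\quad \tilde\delta\in\Ah_{\delta_i},\ \ i=1,\ldots,N.\nonumber
\end{align}
Ties are broken by minimizing first $\gamma$ and then $|b|$. The selected parameter is denoted by $\theta^\ast$.

\subsection{Bounds on the adversarial risk}

The next three definitions are from \cite{CCCGR}, where $\theta^\ast$ and $s^\ast$ are written $\theta^\ast_{\Ah}$ and $s^\ast_{A,\Ah}$.

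\begin{definition}[Adversarial risk]\label{def:risk}
For $\theta\in\Theta$, let
\[
\Risk(\theta):=\prob\{\delta:\ f(\theta,\tilde\delta)>0\text{ for some }\tilde\delta\in A_\delta\}. \tag*{$\star$}
\]
\end{definition}

\begin{definition}[Adversarial complexity]\label{def:complexity}
The adversarial complexity $s^\ast$ counts the indices $i\in\{1,\ldots,N\}$ for which
\[
f(\theta^\ast,\tilde\delta)>0\text{ for some }\tilde\delta\in A_{\delta_i}
\quad\text{or}\quad
f(\theta^\ast,\tilde\delta)\geq0\text{ for some }\tilde\delta\in\Ah_{\delta_i}. \tag*{$\star$}
\]
\end{definition}

When $\Ah\subseteq A$, the sign $\geq$ can be replaced by $=$ without altering the count. This is the form used in Theorem~1 of \cite{CCCGR}.

\begin{definition}[Risk-bounding functions]\label{def:eps}
Fix $\beta\in(0,1)$ and introduce the weights
\[
\pi_m=\frac1{2N}\ \ (0\leq m<N),\qquad \pi_N=0,\qquad \pi_m=\frac1{6N}\ \ (N<m\leq4N),
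\]
whose sum is $1$. For $k=0,\ldots,N$, consider the polynomial
\begin{equation}\label{eq:poly}
q_k(t)=\binom Nk t^{N-k}-\beta\sum_{m=k}^{4N}\pi_m\binom mk t^{m-k}.
\end{equation}
If $k<N$, call $\underline t(k)\leq\overline t(k)$ its two roots in $[0,\infty)$. If $k=N$, call $\overline t(N)$ its only root in $[0,\infty)$ and put $\underline t(N)=0$. Then $\overline\eps(k):=1-\underline t(k)$ and $\underline\eps(k):=\max\{0,1-\overline t(k)\}$. \hfill$\star$
\end{definition}

\begin{theorem}\label{th:svr}
If Assumption~\ref{ass:density} holds and $\Ah\subseteq A$, then
\begin{equation}\label{eq:two-sided}
\prob^N\{{\cal D}:\ \underline\eps(s^\ast)\leq\Risk(\theta^\ast)\leq\overline\eps(s^\ast)\}\geq1-\beta.
\end{equation}
Without either hypothesis, it is still true that
\begin{equation}\label{eq:one-sided}
\prob^N\{{\cal D}:\ \Risk(\theta^\ast)\leq\overline\eps(s^\ast)\}\geq1-\beta.
\end{equation}
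\hfill$\star$
\end{theorem}
\begin{proof}
Given in Section~\ref{sec:proof}.
\end{proof}

The first claim is the main theorem of \cite{CCCGR} (Theorem~1 there). The second is Theorem~2 of \cite{CCCGR} with Assumption~\ref{ass:density} dropped.

\section{Learning through relaxed optimization}
\label{sec:general}

We now read \eqref{eq:program} in the general setup of \cite[Section~4]{CCCGR}, which also covers kernel SVR. The data are independent draws from an arbitrary probability space $(\Delta,{\cal G},\prob)$. The set $\Theta$ is a convex subset of a real vector space of any dimension, and $c(\cdot)$ and $f(\cdot,\delta)$, $\delta\in\Delta$, are real-valued convex functions on $\Theta$. The region $A_\delta\subseteq\Delta$ and the $M$-point set $\Ah_\delta\subseteq\Delta$ may depend on $\delta$ in any way. Ties are broken by minimizing fixed convex functions $h_1,h_2,\ldots$ in succession. Definitions~\ref{def:risk}--\ref{def:eps} are unchanged.

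As in \cite{CCCGR}, it is part of the setup that this procedure selects exactly one $\theta$ for every finite sample, the empty one included, and measurability of the sets and maps involved is understood. The counterpart of Assumption~\ref{ass:density} is the following non-accumulation condition.

\begin{assumption}\label{ass:nonacc}
$\prob\{\delta:\ f(\theta,\tilde\delta)=0\text{ for some }\tilde\delta\in\Ah_\delta\}=0$ for each $\theta\in\Theta$. \hfill$\star$
\end{assumption}

\begin{theorem}\label{th:general}
In the setup of this section, \eqref{eq:one-sided} always holds. If Assumption~\ref{ass:nonacc} is satisfied and $\Ah_\delta\subseteq A_\delta$ for all $\delta$, then \eqref{eq:two-sided} holds. \hfill$\star$
\end{theorem}
\begin{proof}
Given in Section~\ref{sec:proof}.
\end{proof}

This statement contains Theorems~3 and~4 of \cite{CCCGR}.

\begin{remark}[about non-accumulation]
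In \cite{CCCGR}, Assumption~\ref{ass:nonacc} is also imposed for \eqref{eq:one-sided}. That upper bounds can do without such conditions is known from other arguments, see \cite{CG23,GC24,Cal27}; here it costs no extra work. For the lower bound the assumption cannot simply be deleted. If $f\equiv0$, the risk is $0$ and $s^\ast=N$, whereas $\underline\eps(N)>0$ as soon as $\beta\binom{4N}{N}>6N$, because then $q_N(1)<0$. \hfill$\star$
\end{remark}

\section{Proof of Theorems \ref{th:svr} and \ref{th:general}}
\label{sec:proof}

\subsection{Preliminaries}

{\bf Notation.} We work in the setup of Section~\ref{sec:general}. Put $g(\theta,\delta)=\max_{\tilde\delta\in\Ah_\delta}f(\theta,\tilde\delta)$, which is finite and convex in $\theta$. Define the \emph{safe set} of $\theta$ and its probability by
\[
G(\theta)=\{\delta:\ g(\theta,\delta)<0\ \text{ and }\ f(\theta,\tilde\delta)\leq0\text{ for all }\tilde\delta\in A_\delta\},
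\qquad p(\theta)=\prob(G(\theta)).
\]
Extend the training set to an i.i.d.\ sample $\delta_1,\ldots,\delta_{4N}$, to which the symbols $\Pr$ and $\E$ refer. For a set of indices $I$, let $\theta_I$ be the solution computed from $(\delta_i)_{i\in I}$. Eliminating the $\xi_i$'s shows that $\theta_I$ is the unique lexicographic minimizer of the list of criteria $(J_I,h_1,h_2,\ldots)$, where
\[
J_I(\theta)=c(\theta)+\rho\sum_{i\in I}\max\{0,g(\theta,\delta_i)\}.
\]
Finally, for $m=0,\ldots,4N$, write $[m]=\{1,\ldots,m\}$ and
\[
S_m=\{i\in[m]:\ \delta_i\notin G(\theta_{[m]})\},\qquad s_m=|S_m|,\qquad p_m=p(\theta_{[m]}).
\]
Thus $\theta_{[N]}=\theta^\ast$ and, by Definition~\ref{def:complexity}, $s_N=s^\ast$. We use the convention $0^0=1$.

\medskip\noindent
{\bf Plan of the proof.} Lemma~\ref{lem:safe} says that safe points can be added or removed freely. It follows, in Lemma~\ref{lem:law}, that the joint law of $(s_m,p_m)$ depends on $m$ only through the factor $\binom mk t^{m-k}$ that appears in \eqref{eq:poly}. It then remains to average over $m$.

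\subsection{The proof}

\begin{lemma}[Safe points do not affect the solution]\label{lem:safe}
Let $I\subseteq[m]$, and let $\theta$ be either one of $\theta_I$ and $\theta_{[m]}$. If $\delta_i\in G(\theta)$ for all $i\in[m]\setminus I$, then $\theta_I=\theta_{[m]}$. \hfill$\star$
\end{lemma}

\begin{proof}
Call $\theta'$ the other solution and suppose that $\theta'\neq\theta$. For $\lambda\in(0,1)$ small enough, the point $\bar\theta=(1-\lambda)\theta+\lambda\theta'$ satisfies
\[
g(\bar\theta,\delta_i)\leq(1-\lambda)g(\theta,\delta_i)+\lambda g(\theta',\delta_i)<0\qquad\text{for all }i\in[m]\setminus I.
\]
Hence $J_I=J_{[m]}$ both at $\theta$ and at $\bar\theta$, so the two programs rank these two points alike.

In the program solved by $\theta'$, the first criterion that distinguishes $\theta'$ from $\theta$ favors $\theta'$. By convexity, $\bar\theta$ is strictly better than $\theta$ in that criterion and no worse in the preceding ones. This program therefore prefers $\bar\theta$ to $\theta$. But then so does the program solved by $\theta$, a contradiction.
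\end{proof}

\begin{lemma}[Dependence on the sample size]\label{lem:law}
For $0\leq k\leq m\leq4N$ and every Borel set $B\subseteq[0,1]$,
\begin{equation}\label{eq:law}
\Pr\{s_m=k,\ p_m\in B\}=\E\left[\binom mk p_k^{\,m-k}\,\One{s_k=k,\ p_k\in B}\right].
\end{equation}
\hfill$\star$
\end{lemma}

\begin{proof}
Fix $I\subseteq[m]$ with $|I|=k$. The event $\{S_m=I,\ p_m\in B\}$ coincides with
\[
\big\{\delta_i\notin G(\theta_I)\text{ for all }i\in I,\ \ p(\theta_I)\in B\big\}\ \cap\ \big\{\delta_i\in G(\theta_I)\text{ for all }i\in[m]\setminus I\big\}.
\]
Indeed, whichever of the two descriptions holds, Lemma~\ref{lem:safe} gives $\theta_I=\theta_{[m]}$, and this turns it into the other. Now condition on $(\delta_i)_{i\in I}$. The first event in the intersection is then determined, and the second has probability $p(\theta_I)^{m-k}$ by independence. Since $(\delta_i)_{i\in I}$ is distributed as $(\delta_1,\ldots,\delta_k)$, we get
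\[
\Pr\{S_m=I,\ p_m\in B\}=\E\left[p_k^{\,m-k}\,\One{s_k=k,\ p_k\in B}\right].
\]
Summing over the $\binom mk$ choices of $I$ gives \eqref{eq:law}.
\end{proof}

For $k=0,\ldots,N$, let $B_k=[0,1]\setminus[\underline t(k),\overline t(k)]$. The polynomial $q_k$ is negative for large $t$ and, if $k<N$, also at $t=0$. It is therefore negative on $B_k$, that is,
\[
\binom Nk t^{N-k}<\beta\sum_{m=k}^{4N}\pi_m\binom mk t^{m-k},\qquad t\in B_k.
\]
Put $t=p_k$, integrate over the event $\{s_k=k,\ p_k\in B_k\}$, and apply \eqref{eq:law} to every term:
\[
\Pr\{s_N=k,\ p_N\in B_k\}\ \leq\ \beta\sum_{m=k}^{4N}\pi_m\Pr\{s_m=k,\ p_m\in B_k\}\ \leq\ \beta\sum_{m=0}^{4N}\pi_m\Pr\{s_m=k\}.
\]
Summing over $k=0,\ldots,N$ yields $\Pr\{p_N\in B_{s_N}\}\leq\beta\sum_m\pi_m=\beta$. In other words,
\begin{equation}\label{eq:safe-bound}
\prob^N\{{\cal D}:\ \underline\eps(s^\ast)\leq1-p(\theta^\ast)\leq\overline\eps(s^\ast)\}\geq1-\beta.
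\end{equation}

For every $\theta$, the complement of $G(\theta)$ contains the set in Definition~\ref{def:risk}. Hence $\Risk(\theta)\leq1-p(\theta)$, and \eqref{eq:safe-bound} gives \eqref{eq:one-sided}. If $\Ah_\delta\subseteq A_\delta$ for all $\delta$, these two sets differ only at points $\delta$ with $g(\theta,\delta)=0$. Under Assumption~\ref{ass:nonacc} such points have probability zero, so that $\Risk(\theta)=1-p(\theta)$ for every $\theta$, and \eqref{eq:safe-bound} is \eqref{eq:two-sided}. This proves Theorem~\ref{th:general}.

Theorem~\ref{th:svr} is the special case of SVR, with $h_1=\gamma$ and $h_2=|b|$. Indeed, for fixed $\theta$ and $u$, at most $2M$ values of $y$ make $f(\theta,\cdot)$ vanish somewhere on $(u,y)+\Ah$, so Assumption~\ref{ass:density} implies Assumption~\ref{ass:nonacc}. \qed

\subsection{Relation to earlier proofs}
\label{sec:comparison}

Lemma~\ref{lem:safe} is the familiar principle that inactive constraints are irrelevant in a convex program, which \cite{CCCGR} also uses. The factorization in Lemma~\ref{lem:law} appears, for support constraints and under non-degeneracy, in \cite{CG18,GC22}, and computations of this kind are classical in geometric random sampling, \cite{CS}. In the language of \cite{Cal26}, Lemma~\ref{lem:safe} shows that the sets $G(\theta_{[m]})$ and $S_m$ form a proper projective boundary scheme, and Theorem~4.1 there is a moment version of \eqref{eq:law}. The weights $\pi_m$ come from the dual solution found in \cite{GC22}, and our last step amounts to checking that certificate directly. It can also be read as Markov's inequality for a mixture of likelihood ratios, as in \cite{Robbins}, with the sample size as the parameter.

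The savings with respect to the closest earlier arguments are the following.
\begin{itemize}
\item[i.] In \cite{CCCGR}, the solution is augmented with a multiset of violated points, three consistency properties are verified, and a leave-one-out argument identifies the support elements almost surely and establishes non-degeneracy. None of this is needed above, because $s_m$ and $p_m$ are defined through the same set. For the same reason, the two-sided statement \eqref{eq:safe-bound} holds for every $\prob$.
\item[ii.] The conclusion in \cite{CCCGR} is drawn from \cite[Theorem~2]{GC22}. That theorem, together with the moment problem and the dual problem behind it, is replaced by Lemma~\ref{lem:law} and the two displays that follow its proof.
\item[iii.] The elementary proof in \cite{PT} is the precedent for avoiding duality. It concerns the one-sided bound for the wider class of preferent compressions, relies on a recursive inequality in a triangular array of probabilities, and treats atoms separately. To obtain \eqref{eq:two-sided} along that route, one would still need a reduction to a compression and an argument for the lower bound. Here \eqref{eq:law} is an equality, so it compares $N$ with larger and smaller sample sizes alike and handles both tails in one step. Since we count indices, atoms require no attention.
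\end{itemize}

\appendix

\section{Well-posedness of the definitions in Section \ref{sec:svr}}
\label{app}

The two facts below serve to give meaning to the statement of Theorem~\ref{th:svr}. Both are known, and \cite{CCCGR} quotes them from \cite{GC22} and \cite{CG21}, respectively.

\medskip\noindent
{\bf The roots of $q_k$.} The polynomial $q_N$ decreases strictly from $1$ to $-\infty$ on $[0,\infty)$, so it has one root there. Let $k<N$, so that $q_k(0)<0$. On $(0,\infty)$, the function $q_k(t)/t^{N-k}$ is a constant minus a positive combination of positive and negative integer powers of $t$. It is thus strictly concave and tends to $-\infty$ at both ends, and it has exactly two roots provided that it is positive somewhere. Take $t=1-k/N$ and $a_m=\binom mk t^{m-k}$ for $m\geq k$. The ratio
\[
\frac{a_{m+1}}{a_m}=\frac{1-k/N}{1-k/(m+1)}
\]
is at least $1$ for $m<N$ and at most $1$ for $m\geq N$. Hence $a_m\leq a_N$ for all $m$, and $q_k(t)\geq(1-\beta)a_N>0$.

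\medskip\noindent
{\bf The SVR solution.} For $I=\emptyset$, the rule selects $\theta=(0,0,0)$. Otherwise $J_I$ is continuous and has bounded sublevel sets, since $c$ bounds $w$ and $\gamma$, and any one penalty term then bounds $b$. Its minimizers therefore form a nonempty compact convex set. They share the same $w$ because $\|w\|^2$ is strictly convex. Minimizing $\gamma$ leaves a compact interval of values of $b$, on which $|b|$ has a unique minimizer.

\end{document}
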